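# A Fundamental Lemma for LPV Systems with Unknown Analytic Dependence: Optimal Finite-Data Rate and a Frequency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when one trajectory determines a Linear Parameter-Varying (LPV) system whose scheduling dependence is unknown. The system matrices are built from unknown analytic functions of $\nu$ real arguments each. For static dependence, $\nu$ is the number of scheduling variables. We give a condition on the input and scheduling alone that is necessary and sufficient for an infinite record to determine the annihilators of a structurally reachable system of any order. For dithered signals, and under given bounds on the order, the coefficients and the state, $T$ samples determine the impulse response with error $\exp(-cT^{1/\nu})$. This holds with high probability, over any fixed horizon, simultaneously for all such systems and all scheduling sequences in a box. The exponent is independent of order and horizon, and no experiment improves it. Finally, we consider quasi-periodic signals with $d$ typical basic frequencies and a random analytic waveform. They are almost surely exciting if $d>\nu$, while for $d\le\nu$ every realisation can fail. In particular, two basic frequencies suffice for one scheduling variable with static dependence.

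## I. Introduction

Data-driven analysis and control replace a model by a measured trajectory. For Linear Time-Invariant (LTI) systems this is justified by the Fundamental Lemma of Willems et al. [2]. Its hypothesis concerns only the input, so one experiment serves every controllable system of a given order. The hypothesis is also necessary for this purpose [3].

Verhoek, Tóth, Haesaert and Koch [1] formulated the lemma for LPV systems with meromorphic scheduling dependence, using the behavioural theory of [4]. Their notion of Persistency of Excitation (PE) involves the measured output. As they point out, it can be verified only after an order and a dependency class have been assumed. Their span formula also rests on an orthogonality assumption.

Other guarantees fix the dependence in advance, as for shifted-affine systems [5] and switched systems [6]. General results on identification from few experiments likewise treat finitely many unknown parameters [7]–[9]. Kernel methods do estimate an unknown dependence [10]. However, we know of no result showing that one experiment determines all such systems, under all scheduling sequences, with an error bound.

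Two obstacles stand in the way. First, eliminating the state produces coefficients that depend on a whole window of scheduling samples, and this window grows with the order. Learning them as arbitrary functions suffers from the dimension of the window. Second, the scheduling signal often comes from a mechanism with few degrees of freedom. Its long windows then fill a set of measure zero, so almost every scheduling sequence of interest is never approached in the data.

This paper shows that both obstacles are governed by one number: the number $\nu$ of arguments of the unknown functions from which the coefficients are built. The contributions are as follows.

1. **An exact lemma** (Theorem 1). For structurally reachable systems and infinite records, a condition on $(u,p)$ alone is necessary and sufficient for the data to have the same annihilators as the system.
2. **The optimal rate for finite records** (Theorems 2 and 3). Fix a horizon and bounds on the order, the analytic coefficients and the state. With arbitrarily small dither, any two systems that explain $T$ samples have impulse responses within $\exp(-cT^{1/\nu})$, with high probability. No experiment gives a better exponent. For uniformly stable systems with static dependence, the bound extends to the infinite horizon (Corollary 2).
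3. **A frequency threshold** (Theorem 4). For almost every vector of $d>\nu$ basic frequencies, a random analytic waveform is almost surely exciting, with a rate exponent arbitrarily close to $1/\nu-1/d$. This statement fails for $d\le\nu$.

These results concern the information in the data. We do not claim an efficient algorithm for finding a model that explains them.

Several ideas come from elsewhere. Comparing function classes by their number of arguments goes back to work on Hilbert's thirteenth problem, see [11]. Testing a whole algebraic family on one random sample is due to Heintz and Schnorr [12]. Randomising the output map of a fixed generator follows [13]. Sources of individual lemmas are given where they are used.

Section II states the problem and Section III introduces the system classes. Section IV contains the Fundamental Lemma and its finite-data form. Section V treats quasi-periodic scheduling, and Section VI concludes.

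*Notation:* The forward shift is $\mathrm q$. Column $k$ of the Hankel matrix $\mathcal H_L(w)$ is $\mathrm{col}(w(k),\dots,w(k+L-1))$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\mathrm{sv}_i$ for the $i$th largest singular value. Neighbourhoods in $\mathbb C^n$ are taken in the maximum norm. On a cube, $\mathrm{vol}$ is Lebesgue measure normalised to total mass one. Positive constants $K,c$ may change from line to line.

## II. Problem statement

Consider a discrete-time LPV system with input $u$, output $y$ and scheduling signal $p$, of dimensions $n_{\rm u},n_{\rm y},n_{\rm p}\ge1$. Put $w=\mathrm{col}(u,y)$. The scheduling space $\mathbb P\subset\mathbb R^{n_{\rm p}}$ is bounded, open and connected. After an affine change of variables, it contains the box $Q=[-1,1]^{n_{\rm p}}$.

The coefficients are built from unknown analytic functions of $\mu$ consecutive scheduling samples. Static dependence is the case $\mu=1$. Throughout,
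$$\nu=\mu n_{\rm p}.$$

*Problem statement:* Which signals $(u,p)$, chosen without knowing these functions or the order, produce data that determine the response to other inputs and other scheduling sequences? How accurately does a record of length $T$ do so?

## III. LPV behaviours and representations

### A. Algebraic structure

Let $\mathcal A$ be the ring of functions on $\mathbb P^{\mathbb Z}$ generated by
$$p\mapsto f(p(j),\dots,p(j+\mu-1)),\qquad j\in\mathbb Z,\quad f\text{ real analytic on }\mathbb P^\mu .$$
Since $\mathbb P$ is connected, $\mathcal A$ is an integral domain. Let $\mathcal K$ be its field of fractions.

For $\mu=1$, the field $\mathcal K$ already contains all quotients of analytic functions of one sample and all rational functions of arbitrarily many samples. Every meromorphic coefficient of [1], viewed as a quotient of analytic functions, belongs to $\mathcal K$ for some $\mu$.

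Write $(a\diamond p)(k)=a(\mathrm q^kp)$ and $(\sigma a)(p)=a(\mathrm qp)$. The map $\sigma$ is an automorphism of $\mathcal K$. Polynomials in $\mathcal K[\xi]$ multiply by the rule $\xi a=\sigma(a)\xi$.

### B. State-space representations and annihilators

A system $\Sigma$ of order $n$ is given by
$$\mathrm qx=(A\diamond p)x+(B\diamond p)u,\qquad y=(C\diamond p)x+(D\diamond p)u, \tag{1}$$
with matrices over $\mathcal K$. A trajectory satisfies (1) whenever a fixed common denominator of the entries is nonzero.

As in [1], [4], $\Sigma$ is *structurally reachable* if $[\mathsf r_1\ \cdots\ \mathsf r_n]$ has rank $n$ over $\mathcal K$, where $\mathsf r_1=B$ and $\mathsf r_{i+1}=A\,\sigma^{-1}(\mathsf r_i)$. The impulse response coefficients are
$$h_0=D,\qquad h_j=\sigma^j(C)\,\sigma^{j-1}(A)\cdots\sigma(A)\,B\quad(j\ge1).$$

Iterating (1) over $L$ steps, and listing inputs before outputs, gives
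$$\begin{bmatrix}u_{[0,L)}\\ y_{[0,L)}\end{bmatrix}=M_L(p)\begin{bmatrix}x(0)\\ u_{[0,L)}\end{bmatrix},\qquad M_L=\begin{bmatrix}0&I\\ \mathcal O_L&\mathcal T_L\end{bmatrix}. \tag{2}$$
Here $\mathcal O_L$ is the observability matrix, and $\mathcal T_L$ is block lower triangular with shifted impulse response coefficients as blocks. We write $\mathfrak B_p|_L=\operatorname{im}M_L(p)$ for the length-$L$ behaviour under $p$. The *annihilators* of degree less than $L$ form the left kernel $\mathfrak N_L$ of $M_L$ over $\mathcal K$.

For an infinite record $(w,p)$, let $\mathrm{Ker}_L(w,p)$ be the set of rows $r$ over $\mathcal K$ with the following property. For some nonzero $a\in\mathcal A$, the row $ar$ has entries in $\mathcal A$ and
$$(ar\diamond p)(k)\,[\mathcal H_L(w)]_{\bullet,k}=0\quad\text{for all large }k.$$
The rows of $\mathcal H_L(w)$ are ordered as in (2). This set is defined by the data alone.

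### C. Bounded classes

Error bounds require bounds on the unknown functions. For an integer $s\ge1$, let $\mathcal A_s$ consist of the functions on $Q^{\mathbb Z}$ of the form
$$\sum_{i=1}^{s}\ \prod_{j=-s}^{s} f_{ij}(p(j),\dots,p(j+\mu-1)). \tag{3}$$
Each $f_{ij}$ is real on $Q^\mu$, and is holomorphic with modulus at most $s$ on the $1/s$-neighbourhood of $Q^\mu$ in $\mathbb C^\nu$. These sets increase with $s$, and every element of $\mathcal A$ restricts to an element of some $\mathcal A_s$.

Let $\mathcal C_s$ be the class of systems (1) of order at most $s$ with entries in $\mathcal A_s$. It is infinite-dimensional. Its members need not be stable, observable or reachable.

**Definition 1 (Explaining a record).** A system in $\mathcal C_s$ *explains* $(u,p,y)_{[0,T)}$ *within* $\varepsilon$ if, for $s\le k\le T-s-\mu$, it has a trajectory with the given $u$ and $p$, with $|x(k)|_\infty\le s$, and with output within $\varepsilon$ of $y(k)$ in the maximum norm.

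The range of $k$ ensures that only recorded scheduling samples are used. We measure the distance between two systems by
$$\operatorname{dist}_L(\Sigma,\Sigma')=\max_{0\le j<L}\ \sup_{p\in Q^{\mathbb Z}}|h_j(p)-h_j'(p)|_{\max},$$
where $|\cdot|_{\max}$ is the largest modulus of an entry. The supremum runs over all scheduling sequences, whether or not they resemble the recorded one.

## IV. Main results

### A. Fundamental Lemma for unknown dependence

**Definition 2 (PE).** The pair $(u,p)$ is *persistently exciting* if there is no $L$ and no nonzero row $\eta$ over $\mathcal A$ such that $(\eta\diamond p)(k)\,[\mathcal H_L(u)]_{\bullet,k}=0$ for all large $k$.

This condition involves no output, order or basis functions. Corollary 1 and Theorem 4 provide signals that satisfy it. The proof of the next theorem adapts the LTI argument of [14] to the field $\mathcal K$.

**Theorem 1 (LPV Fundamental Lemma).** *Let $\Sigma$ be structurally reachable, and let $(w,p)$ be a trajectory on $k\ge0$ with any initial state. Then*
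$$\mathrm{Ker}_L(w,p)=\mathfrak N_L\quad\text{for all }L \tag{4}$$
*if and only if $(u,p)$ is PE. In that case, if the rows of $R$ form a basis of $\mathrm{Ker}_L(w,p)$, then*
$$\ker R(\bar p)=\mathfrak B_{\bar p}|_L \tag{5}$$
*for all $\bar p$ outside the zero set of a nonzero element of $\mathcal A$.*

*Proof.* If $\eta$ violates PE, then $[\eta\ \ 0]$ belongs to $\mathrm{Ker}_L(w,p)$ but not to $\mathfrak N_L$. This proves necessity.

Assume PE. Let $\mathcal S$ be the space of real sequences modulo those that are eventually zero. It is an $\mathcal A$-module through $a\cdot v=(a\diamond p)v$. Put $V=\mathcal K\otimes_{\mathcal A}\mathcal S$. A sequence vanishes in $V$ exactly when a nonzero element of $\mathcal A$ annihilates it in $\mathcal S$. The shift acts on $V$, with $\mathrm q(av)=\sigma(a)\mathrm qv$, and (1) holds in $V$. PE says that the components of $u,\mathrm qu,\mathrm q^2u,\dots$ are linearly independent over $\mathcal K$.

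We show that they remain independent when the components of $x$ are added. Suppose $\zeta_0x+\eta_0(\mathrm q)u=0$, with $\zeta_0\in\mathcal K^{1\times n}$ and $\eta_0\in\mathcal K[\xi]^{1\times n_{\rm u}}$. Shifting gives $\zeta_ix+\eta_i(\mathrm q)u=0$, where
$$\zeta_{i+1}=\sigma(\zeta_i)A,\qquad \eta_{i+1}=\xi\eta_i+\sigma(\zeta_i)B .$$
Let $j$ be the least index for which $\zeta_j=\sum_{i<j}c_i\zeta_i$ with $c_i\in\mathcal K$. By PE, $\eta_j=\sum_{i<j}c_i\eta_i$. Once some $\eta_i$ is nonzero, the degrees of the later ones increase strictly. Hence $\eta_0=\dots=\eta_j=0$, and so $\sigma(\zeta_i)B=0$ for $i<j$.

The span of $\zeta_0,\dots,\zeta_{j-1}$ is invariant under $\zeta\mapsto\sigma(\zeta)A$. Therefore $\sigma(\zeta_i)B=0$ for all $i$. By induction,
$$\sigma(\zeta_i)B=\sigma^i\big(\sigma(\zeta_0)\mathsf r_{i+1}\big),$$
so reachability gives $\zeta_0=0$.

By (2), a row $r$ belongs to $\mathrm{Ker}_L(w,p)$ exactly when $rM_L\,\mathrm{col}(x,u,\dots,\mathrm q^{L-1}u)=0$ in $V$. By the independence just shown, this means $rM_L=0$, which is (4).

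Finally, $RM_L=0$, and the ranks of $R$ and $M_L$ over $\mathcal K$ add up to $L(n_{\rm u}+n_{\rm y})$. Both ranks are attained wherever the denominators and one nonzero minor of largest size of each matrix do not vanish. This gives (5). ∎

Formula (5) takes the place of the span formula in [1], and it needs no orthogonality assumption.

### B. Sublevel sets and random samples

The finite-data result needs two estimates. The first is a known type of Remez inequality, see [15]. We include a proof to fix the dependence on the parameters.

**Lemma 1 (Sublevel sets).** *Let $g$ be holomorphic with $|g|\le M$ on the $\rho$-neighbourhood of $Z=[-1,1]^n$. Suppose $\max_Z|g|\ge e^{-a}$ with $a\ge1$. Then, for all $b>0$,*
$$\mathrm{vol}\{z\in Z:|g(z)|\le e^{-b}\}\le Ke^{-cb/a},$$
*where $K,c$ depend only on $n,\rho,M$.*

*Proof.* We use Cartan's estimate [16, Ch. I, Thm. 11]. Let $\varphi$ be holomorphic on $|\zeta|\le2eR$ with $\varphi(0)=1$, and let $0<t<1$. Then on $|\zeta|\le R$, outside discs whose radii sum to at most $4tR$,
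$$\log|\varphi|\ge-\Big(2+\log\frac{3e}{2t}\Big)\log\max_{|\zeta|=2eR}|\varphi| .$$

Let $z_*$ maximise $|g|$ on $Z$. For $z\in\partial Z$, put $\varphi(\zeta)=g(z_*+\zeta(z-z_*))$. This function is holomorphic on the $\rho/2$-neighbourhood of $[0,1]$. Take $R=\rho/12$.

Apply the estimate with $t=1/32$ to normalised translates of $\varphi$. The excluded discs cover real length at most $R/4$. Starting at $\zeta_0=0$, we can therefore choose $\zeta_{i+1}\in[\zeta_i+R/2,\zeta_i+R]$ outside them, until $\zeta_i+R\ge1$. The number of steps is bounded, so $|\varphi(\zeta_i)|\ge e^{-Ka}$ for all $i$.

Now apply the estimate at each $\zeta_i$ with arbitrary $t$. It gives $|\varphi|\ge\exp(-Ka(1+\log(1/t)))$ on $[0,1]$, outside a set of length at most $Kt$. Hence $\{\zeta\in[0,1]:|\varphi(\zeta)|\le e^{-b}\}$ has length at most $Ke^{-cb/a}$.

In polar coordinates about $z_*$, the radial variable $\zeta$ has density $n\zeta^{n-1}\le n$. Integrating over the directions completes the proof. ∎

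The second estimate uses the double-sampling argument for $\varepsilon$-nets, with a large second sample as in [17].

**Lemma 2 (Samples inside a small set).** *Let $Z$ be a cube and $S_\vartheta=\{z\in Z:F(\vartheta,z)\le0\}$. Here $F$ is continuous in $z$ and is a polynomial of degree at most $\Delta$ in $\vartheta\in\mathbb R^{n_\vartheta}$. Let $\Theta$ be a countable set with $\mathrm{vol}(S_\vartheta)\le\kappa$ for all $\vartheta\in\Theta$, where $0<\kappa\le1$. If $m\ge2n_\vartheta$, then*
$$\mathrm{vol}\Big(\bigcup_{\vartheta\in\Theta}(S_\vartheta)^m\Big)\le(K\sqrt\kappa)^m,$$
*where $K$ depends only on $\Delta$.*

*Proof.* Call the left side $v$. Draw $m'=m+\lceil m/\kappa\rceil\le3m/\kappa$ independent uniform points in $Z$. Let $E$ be the event that some $S_\vartheta$, $\vartheta\in\Theta$, contains the first $m$ points and at most $5m$ points in all.

Given the first $m$ points, fix a set $S_\vartheta$ containing them, if there is one. It contains on average at most $2m$ of the other points. Markov's inequality gives $\Pr(E)\ge v/2$.

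By Warren's bound [18], in the form of [19], $m'\ge n_\vartheta$ polynomials of degree at most $\Delta$ in $n_\vartheta$ variables have at most $(8e\Delta m'/n_\vartheta)^{n_\vartheta}$ sign patterns. Since $(m/n_\vartheta)^{n_\vartheta}\le e^m$, the sets $S_\vartheta$ cut out at most $K^m\kappa^{-m/2}$ subsets of the sample.

Condition on the unordered sample. A fixed subset with at most $5m$ points contains the first $m$ with probability at most $(5m/m')^m\le(5\kappa)^m$. Thus $v/2\le K^m\kappa^{-m/2}(5\kappa)^m$. ∎

### C. Finite records

**Assumption 1 (Randomness of the experiment).** The signal $z=\mathrm{col}(u,p)$ is random, with values in $[-1,1]^{n_{\rm u}+n_{\rm p}}$. There are $\Lambda>0$ and $0\le\gamma<1/\nu$ such that, for every $T$, the vector $z_{[0,T)}$ has a density bounded by $\exp(\Lambda T^{1+\gamma})$.

The case $\gamma=0$ covers *dithered* signals. These are signals in the cube that consist of a function of the past plus an independent identically distributed term with bounded density. The dither may be arbitrarily small. The nominal part may vary slowly or come from feedback. The case $\gamma>0$ covers the signals of Section V, whose samples become predictable from their past.

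**Theorem 2 (Finite-data Fundamental Lemma).** *Let Assumption 1 hold, and fix $s$ and $L$. There are $c>0$ and $T_0$, depending only on $s,L,\mu,n_{\rm u},n_{\rm p},\gamma,\Lambda$, such that for each $T\ge T_0$ the following holds with probability at least $1-e^{-T}$.*

*For every output record $y$ and all $\Sigma,\Sigma'\in\mathcal C_s$ that explain $(u,p,y)_{[0,T)}$ within $\exp(-T^{1/\nu})$,*
$$\operatorname{dist}_L(\Sigma,\Sigma')\le\exp\!\big(-c\,T^{1/\nu-\gamma}\big). \tag{6}$$

*Proof.* Take one output component of the difference of the two systems, and replace $s$ by $2s$. It suffices to bound the impulse response of every single-output $\Sigma\in\mathcal C_s$ that explains the zero output within $2\exp(-T^{1/\nu})$. Adding zero states, we take its order to be $s$. Throughout, $T$ is large, and constants depend only on the quantities in the statement.

*1) Blocks.* Put $\ell_0=L+2s+\mu$ and $\ell=(s+1)\ell_0$. Cut the record into $m=\lfloor T/\ell\rfloor$ disjoint blocks of length $\ell$. Each block consists of $s+1$ segments of length $\ell_0$. Regard a block of $(u,p)$ as a point of $Z=[-1,1]^{\ell(n_{\rm u}+n_{\rm p})}$.

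At the local times $I=[s,\ell-s-\mu]$, the coefficients depend only on scheduling samples of that block. As in (2),
$$y_I=\mathcal O(p)\,x+\mathcal T(p)\,u_I .$$
Here $x$ is the state at local time $s$, so $|x|^2\le s^3$, and $\mathcal O$ has $s$ columns. Both matrices are bounded by a constant.

*2) Reduction to finitely many parameters.* The system involves a fixed number $K_0$ of functions $f_{ij}$ from (3). Put $N=\lfloor(m/2K_0)^{1/\nu}\rfloor$. Truncating its Chebyshev series approximates each function on $Q^\mu$ within $Ke^{-cN}$ by a polynomial of degree less than $N$ in each variable. This is Bernstein's theorem [20, Ch. 8], applied in each variable. We may take rational coefficients.

Collect these coefficients in $\vartheta\in\mathbb Q^{n_\vartheta}$, where $n_\vartheta=K_0N^\nu\le m/2$. Let $\mathcal O_\vartheta,\mathcal T_\vartheta$ be the resulting matrices. Their entries are polynomials in $\vartheta$ whose degree is bounded *independently of $N$*.

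Since $N\ge cT^{1/\nu}$, there is $c_1>0$ such that, with $\epsilon=\exp(-c_1T^{1/\nu})$,
$$\sup_p\|\mathcal T-\mathcal T_\vartheta\|\le\epsilon,\qquad |\mathcal O_\vartheta x+\mathcal T_\vartheta u_I|\le\epsilon\ \text{ on every recorded block}.$$
All $m$ recorded blocks therefore lie in
$$S_\vartheta=\Big\{(u,p)\in Z:\ \min_{x'}\big(|\mathcal O_\vartheta x'+\mathcal T_\vartheta u_I|^2+\epsilon^2|x'|^2\big)\le(1+s^3)\epsilon^2\Big\}.$$

With $v=\mathcal T_\vartheta u_I$, the minimum equals $\epsilon^2v^\top(\epsilon^2I+\mathcal O_\vartheta\mathcal O_\vartheta^\top)^{-1}v$. Multiplying by the positive determinant of the inverted matrix describes $S_\vartheta$ by one polynomial inequality of bounded degree in $\vartheta$. The family $S_\vartheta$ does not depend on $\Sigma$.

*3) A large impulse response makes $S_\vartheta$ small.* Put $a=c_2T^{1/\nu-\gamma}$, with $c_2>0$ to be chosen. For large $T$ we have $a\ge1$. Suppose that an entry $g$ of some $h_j$, $j<L$, satisfies $\sup|g|>e^{-a}$.

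Select the rows of $\mathcal T$ at times $i\ell_0+s+j$, and the columns of the relevant input at times $i\ell_0+s$, for $i=0,\dots,s$. By causality, this submatrix is triangular. Its $i$th diagonal entry is $g$ evaluated on the $i$th scheduling segment.

The function $g$ is holomorphic and bounded by a constant on the $1/s$-neighbourhood of $Q^{\ell_0}$. By Lemma 1, all $s+1$ diagonal entries exceed $\epsilon^{1/(2s+2)}$ in modulus, except for a set of scheduling blocks of volume at most $K\exp(-cT^{1/\nu}/a)$.

Fix $p$ outside this set. The submatrix has bounded entries and determinant of modulus at least $\sqrt\epsilon$. Hence $\mathrm{sv}_{s+1}(\mathcal T)\ge c\sqrt\epsilon$, and the same holds for $\mathcal T_\vartheta$ with a smaller $c$.

Let $\Pi$ be the orthogonal projection onto $(\operatorname{im}\mathcal O_\vartheta)^\perp$. The matrix $\Pi\mathcal T_\vartheta$ differs from $\mathcal T_\vartheta$ by a matrix of rank at most $s$. Thus
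$$\|\Pi\mathcal T_\vartheta\|\ge\mathrm{sv}_{s+1}(\mathcal T_\vartheta)\ge c\sqrt\epsilon .$$
On the other hand, $(u,p)\in S_\vartheta$ implies $|\Pi\mathcal T_\vartheta u_I|\le K\epsilon$. This confines $u$ to a slab of width $K\sqrt\epsilon$. By Fubini's theorem,
$$\mathrm{vol}(S_\vartheta)\le\kappa:=K\exp(-c\,T^\gamma/c_2),$$
where $K$ and $c$ do not depend on $c_2$. For small $c_2$ we have $\kappa\le1$.

*4) Probability.* Let $\Theta$ consist of all rational $\vartheta$ with $\mathrm{vol}(S_\vartheta)\le\kappa$. If any system violates the desired bound, the recorded blocks lie in $\bigcup_{\vartheta\in\Theta}(S_\vartheta)^m$. By Lemma 2 and Assumption 1, this has probability at most
$$\exp(\Lambda T^{1+\gamma})\;2^{(n_{\rm u}+n_{\rm p})T}\,(K\sqrt\kappa)^m .$$
Since $m\ge T/(2\ell)$, this is at most $e^{-T}$ when $c_2$ is small enough. Then (6) holds with $c=c_2$. ∎

The good event is a property of $(u,p)$ alone. As in the LTI lemma, one realisation of the experiment serves every system in the class.

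**Remark 1 (Noise).** For a larger noise level $\varepsilon$, apply the theorem to the first $\lfloor(\log1/\varepsilon)^\nu\rfloor$ samples, provided this number is at least $T_0$. For dithered signals, the resulting error is at most $\varepsilon^{c}$ for some $c>0$.

**Theorem 3 (Optimality).** *For every record $(u,p)_{[0,T)}$ with $p$ in $Q$, there are two systems in $\mathcal C_1$ that explain the zero output exactly and satisfy*
$$\operatorname{dist}_1(\Sigma,\Sigma')\ge4^{-\nu T^{1/\nu}} .$$

*Proof.* Let $N=\lfloor T^{1/\nu}\rfloor$. The polynomials in $\nu$ variables of degree at most $N$ in each variable form a space of dimension $(N+1)^\nu>T$. One of them, $f$, vanishes at all recorded windows of length $\mu$ and has $\max_{Q^\mu}|f|=1$.

The $1$-neighbourhood of $[-1,1]$ lies in the ellipse with foci $\pm1$ whose semi-axes sum to $4$. On that ellipse, Bernstein's inequality bounds a polynomial of degree $N$ by $4^N$ times its maximum on $[-1,1]$. Applied in each variable, this gives $|f|\le4^{\nu N}$ on the $1$-neighbourhood of $Q^\mu$.

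Take the zero system and the system whose only nonzero output is $y_1=4^{-\nu N}(f\diamond p)u_1$. ∎

Thus dithered signals attain the optimal exponent $1/\nu$, even in comparison with adaptive experiments. Theorem 3 also shows that no finite record determines an unknown analytic dependence exactly. The infinite record in Theorem 1 is therefore unavoidable.

**Corollary 1 (Almost sure PE).** *Under Assumption 1, $(u,p)$ is almost surely PE.*

*Proof.* By the Borel–Cantelli lemma, almost surely the conclusion of Theorem 2 holds for every $s$ and $L$ and all sufficiently large $T$. Fix such a realisation, and suppose $\eta=[\eta_0\ \cdots\ \eta_{L-1}]$ violates PE. Then
$$v(k)=\sum_{j<L}(\eta_j\diamond p)(k-L+1)\,u(k-L+1+j)$$
vanishes for all $k\ge k_1$, for some $k_1\ge L$.

Define the nonzero polynomial $b(X)=\prod_{0\le t<k_1}(X-p_1(t))$. The signal $b(p_1(k))v(k)$ vanishes for all $k\ge0$. It is the output of a system in some $\mathcal C_s$ whose state stores the last $L-1$ inputs.

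Compare this system with the zero system and let $T\to\infty$ in (6). Its first $L$ impulse response coefficients vanish on $Q^{\mathbb Z}$, and hence on $\mathbb P^{\mathbb Z}$ by analyticity. They are shifts of the $\eta_j$, multiplied by nonzero elements of $\mathcal A$. So $\eta=0$, a contradiction. ∎

A dithered signal satisfies Assumption 1 for every $\mu$ at once. Theorem 1 then applies, almost surely, to every structurally reachable system with meromorphic dependence on any finite window.

**Corollary 2 (Infinite horizon).** *Let $\mu=1$ and $0<\lambda<1$, and take $L=2s+1$ in Theorem 2. Suppose in addition that the matrices of $\Sigma$ and $\Sigma'$ depend only on $p(k)$. Suppose also that both systems satisfy $\|A(p_j)\cdots A(p_1)\|\le s\lambda^j$ for all $j$ and all $p_1,\dots,p_j\in Q$. Then, on the event of Theorem 2,*
$$\sum_{j\ge0}\ \sup_{p\in Q^{\mathbb Z}}\|h_j(p)-h'_j(p)\|\le K\exp\!\big(-cT^{1/n_{\rm p}-\gamma}\big),$$
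*with constants that now also depend on $\lambda$ and $n_{\rm y}$. In particular, this bounds the induced $\ell_2$ and $\ell_\infty$ gains of the difference, under every scheduling sequence in $Q$.*

*Proof.* Let $(A,B,C,D)$ denote the difference system, of order $n=2s$, and let $\tilde h_j$ be its impulse response. Let $\delta$ be the right side of (6), and put $\tau=\delta^{1/(n+1)}$.

Construct orthonormal vectors $e_1,e_2,\dots$ as follows. As long as a column of some $B(p)$, or some $A(p)e_i$, is at distance more than $\tau$ from their span, add its normalised orthogonal residual. This stops after at most $n$ steps.

By induction, $e_i$ is a combination of columns of products $A(p_j)\cdots A(p_1)B(p_0)$ with $j<i$. The moduli of its coefficients sum to at most $(K/\tau)^i$. Hence $|C(p)e_i|\le K\tau^{-n}\delta=K\tau$ for all $p\in Q$.

Let $\Pi$ be the orthogonal projection onto the final span. Then $(I-\Pi)B$, $(I-\Pi)A\Pi$ and $C\Pi$ all have norm at most $K\tau$, uniformly on $Q$. Induction on $j$ gives $\|\tilde h_j\|\le K^{j+1}\tau$. Stability gives $\|\tilde h_j\|\le K\lambda^j$.

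Take the geometric mean of these bounds with weights $t$ and $1-t$, where $t>0$ is so small that $K^t\lambda^{1-t}<1$. Summing over $j$ gives a constant times $\tau^t$. ∎

## V. Fundamental Lemma under quasi-periodic scheduling

### A. Signal generators

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with the maximum distance. We consider signals
$$\mathrm{col}(u(k),p(k))=\psi(\theta_0+k\omega),\qquad\theta_0,\omega\in\mathbb T^d, \tag{7}$$
with the random analytic waveform
$$\psi(\theta)=\psi_0(\theta)+\alpha\sum_{\mathbf j\in\mathbb Z^d}e^{-r|\mathbf j|_1}\chi_{\mathbf j}\,\mathrm{cas}(\mathbf j\cdot\theta). \tag{8}$$
Here $\mathrm{cas}=\cos+\sin$, the nominal waveform $\psi_0$ is real analytic, and $r,\alpha>0$. The vectors $\chi_{\mathbf j}$ are independent and uniform on $[-1,1]^{n_{\rm u}+n_{\rm p}}$. We call $(\psi_0,r,\alpha)$ *admissible* if every realisation of $\psi$ takes values in that cube.

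The waveform is drawn once, and the signal then evolves deterministically. Its scheduling windows of length $L$ lie in a smooth image of $\mathbb T^d$, which has measure zero as soon as $Ln_{\rm p}>d$.

The next lemma uses a localised trigonometric kernel, as in stability estimates for scattered interpolation [21].

**Lemma 3 (Density of the samples).** *Let $\beta>0$ and $c_0>0$. Suppose that, for every $T$, the points $\theta_0,\dots,\theta_{T-1}\in\mathbb T^d$ have mutual distances at least $c_0T^{-\beta}$. Then for each $\gamma>\beta$ there is $\Lambda$ such that $(\psi(\theta_k))_{k<T}$ has a density bounded by $\exp(\Lambda T^{1+\gamma})$ for all $T$.*

*Proof.* Put $N=\lceil\pi T^\beta/c_0\rceil$ and $q=\lceil\log_2 2T\rceil$. The function $\mathcal D(t)=(2N+1)^{-1}\sum_{|j|\le N}e^{\mathrm ijt}$ has modulus at most $1$. Its modulus is at most $1/2$ for $c_0T^{-\beta}\le|t|\le\pi$. Write
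$$G(\theta)=\prod_{i=1}^d\mathcal D(\theta^{(i)})^q=\sum_{|\mathbf j|_\infty\le qN}w_{\mathbf j}\cos(\mathbf j\cdot\theta),$$
where $\theta^{(i)}$ are the coordinates of $\theta$. The weights are nonnegative, symmetric and sum to one.

The matrix $\Gamma=[G(\theta_k-\theta_l)]_{k,l<T}$ has unit diagonal, and its other entries have modulus at most $1/(2T)$. Hence $\det\Gamma\ge2^{-T}$.

Let $E=[\mathrm{cas}(\mathbf j\cdot\theta_k)]_{k,\mathbf j}$. Since $\mathrm{cas}\,a\ \mathrm{cas}\,b=\cos(a-b)+\sin(a+b)$, symmetry of the weights gives $\Gamma=E\,\mathrm{diag}(w)E^\top$. By the Cauchy–Binet formula,
$$2^{-T}\le\sum_{|J|=T}(\det E_J)^2\prod_{\mathbf j\in J}w_{\mathbf j}\le\max_{|J|=T}(\det E_J)^2 .$$

Fix a maximising $J$ and condition on all $\chi_{\mathbf j}$ with $\mathbf j\notin J$. In each channel, the $T$ samples are then an invertible affine image of a uniform vector. Their density is at most $\alpha^{-T}e^{rdqNT}$. The channels are independent and $qN\le KT^\beta\log2T$, which proves the claim. ∎

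### B. The frequency threshold

**Theorem 4 (Frequency threshold).** *For almost every $\omega\in\mathbb T^d$, and for every $\theta_0$, the following statements hold.*

1. *If $d>\nu$, then for every admissible $(\psi_0,r,\alpha)$ the signal (7) is almost surely PE. Moreover, Theorem 2 applies with every $\gamma\in(1/d,1/\nu)$.*
2. *If $1\le d\le\nu$, there is an admissible $(\psi_0,r,\alpha)$ for which no realisation of (7) is PE.*

*Proof.* *1)* For $\beta>1/d$, the series $\sum_kk^{-\beta d}$ converges. By the Borel–Cantelli lemma, for almost every $\omega$ and each such $\beta$ there is $c_0>0$ with $\operatorname{dist}(k\omega,0)\ge c_0k^{-\beta}$ for all $k\ge1$. Choose $1/d<\beta<\gamma<1/\nu$. Lemma 3 gives Assumption 1, and Theorem 2 and Corollary 1 apply.

*2)* We need only $\omega_j\ne\pm\omega_l$ for $j\ne l$. Since $d\le\mu n_{\rm p}$, we can split $\{1,\dots,d\}$ into sets $J_1,\dots,J_{n_{\rm p}}$, each of size at most $\mu$. Let the $i$th scheduling channel of $\psi_0$ be $(2\mu)^{-1}\sum_{j\in J_i}\cos\theta^{(j)}$, and let its input channels be zero.

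Write $\psi_i$ for the $i$th scheduling channel of $\psi$, and define
$$\Phi(\theta)=\big(\psi_i(\theta+k\omega)\big)_{1\le i\le n_{\rm p},\ 0\le k<|J_i|}\in\mathbb C^d .$$
Let $\Phi_0$ be the same map for $\psi_0$. For complex $\theta$, we have
$$2\cos(\theta^{(j)}+k\omega_j)=\zeta_j\lambda_j^k+\zeta_j^{-1}\lambda_j^{-k},$$
where $|\zeta_j|=e^{|\operatorname{Im}\theta^{(j)}|}$ and $\lambda_j$ is one of $e^{\pm\mathrm i\omega_j}$. Thus each group of components of $\Phi_0$ is one of finitely many invertible scaled Vandermonde matrices applied to $(\zeta_j)_{j\in J_i}$, plus a bounded term. It follows that $|\Phi_0(\theta)|_\infty\to\infty$ as $|\operatorname{Im}\theta|_\infty\to\infty$.

Choose $R\ge2$ with $\mathbb P\subset(-R,R)^{n_{\rm p}}$. Choose $r_0>0$ such that $|\Phi_0|_\infty\ge R+1$ on $|\operatorname{Im}\theta|_\infty=r_0$. Take $r>r_0$, and take $\alpha$ so small that $|\psi-\psi_0|_\infty\le1/2$ on $|\operatorname{Im}\theta|_\infty\le r_0$ for every realisation. These parameters are admissible.

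Let $\Omega\subset\mathbb C^d$ be the open polydisc of radius $R$. Let $X$ be the component of
$$\{\theta\in(\mathbb C/2\pi\mathbb Z)^d:\ |\operatorname{Im}\theta|_\infty<r_0,\ \Phi(\theta)\in\Omega\}$$
that contains the real torus. Since $|\Phi|_\infty>R$ on the boundary of the strip, $\Phi:X\to\Omega$ is proper. The coordinates $e^{\mathrm i\theta^{(j)}}$ identify $X$ with a domain in $\mathbb C^d$.

A proper holomorphic map between domains in $\mathbb C^d$ is a finite covering outside a proper analytic subset of the target [22, Sec. 15.1]. Let $n_0$ be its degree, and put $g(\theta)=\psi_1(\theta+\mu\omega)$. The elementary symmetric functions of $g$ on the fibres are bounded and holomorphic off that subset, so they extend to $\Omega$. Hence
$$g^{n_0}+\sum_{j<n_0}a_j(\Phi)\,g^j=0\quad\text{on }X,$$
with $a_j$ holomorphic on $\Omega$.

On the real torus, $g$ and $\Phi$ are real. Taking real parts shows that $a\diamond p=0$ along (7), where
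$$a(p)=p_1(\mu)^{n_0}+\sum_{j<n_0}\operatorname{Re}a_j\Big(\big(p_i(k)\big)_{i,\ 0\le k<|J_i|}\Big)\,p_1(\mu)^j .$$
This function belongs to $\mathcal A$. It is nonzero because it is monic in $p_1(\mu)$, which is not an argument of any $a_j$. The row $\eta=[a\ 0\ \cdots\ 0]$ violates PE. ∎

Part 2 shows that the hypothesis $d>\nu$ in part 1 cannot be weakened. It does not assert that every generator with $d\le\nu$ fails.

### C. Example

Take one scheduling variable with static dependence, so that $\nu=1$. Under $p(k)=\cos k\omega$, the system
$$\mathrm qx=\mathrm{col}\big(u,\ pu,\ x_1,\ x_2-2\cos\omega\;p\,x_1\big),\qquad y=px_3+x_4$$
produces, for $k\ge2$,
$$y(k)=\big(p(k)-2\cos\omega\;p(k-1)+p(k-2)\big)\,u(k-2)=0$$
for every input. These data cannot distinguish it from the zero system. More generally, every finite sum of sinusoids satisfies a linear recursion, so no finite multisine is a PE scheduling signal.

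Now take two typical basic frequencies, and add to any nominal waveform inside the cube the harmonics (8), with arbitrarily small amplitude $\alpha$. Every scheduling window of length three or more lies on a two-dimensional surface.

Nevertheless, by Theorems 1 and 4, almost every such signal determines every structurally reachable system with static meromorphic dependence, whatever its order. Within each class $\mathcal C_s$ and over each fixed horizon, its first $T$ samples give an error of at most $\exp(-T^{1/2-\delta})$, for every $\delta>0$ and all large $T$.

## VI. Conclusions and future work

We have shown that the scheduling dependence of an LPV system need not be known for one experiment to determine its response. For infinite records and structurally reachable systems, the required excitation is characterised by the input and scheduling alone. For finite dithered records and bounded analytic classes, the optimal error is $\exp(-\Theta(T^{1/\nu}))$, and the order and horizon affect only the constants. The same number $\nu$ sets the threshold on the number of basic frequencies for random analytic waveforms.

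Three questions remain open: whether the exponent $1/\nu-1/d$ is optimal for quasi-periodic signals, when an explaining model can be computed efficiently, and what holds for self-scheduled systems, where $(u,p)$ need not have a joint density.
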